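\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Treatment Effects in Interactive Fixed Effects Models:\\ Identification by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a simpler proof of the main theorem of Callaway and Karami (2023). That theorem identifies the average treatment effect on the treated (ATT) in a short panel with an interactive fixed effect, provided that some covariate has a constant coefficient. Earlier arguments construct an estimating equation by eliminating the unobserved loading, and then use instrument relevance to solve it. I show that the construction can be skipped. Conditional mean changes in untreated outcomes lie in a space with as many generators as there are regressors, so relevance alone makes the regressors a basis. Both formulas in the theorem are averages of the resulting identity. One of the original assumptions becomes a conclusion, and the same argument handles any number of factors.
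\end{abstract}

\section{Introduction}

Difference in differences can fail when treated and untreated individuals differ in an unobserved trait whose return changes over time. Callaway and Karami (2023), henceforth CK, allow for such a trait through the model
\begin{equation}\label{eq:model}
Y_t(0)=\xi+\lambda F_t+X'\beta_t+W'\alpha+U_t .
\end{equation}
Here $Y_t(0)$ is the untreated potential outcome, $\xi$ and $\lambda$ are unobserved traits, and $X$ and $W$ are observed covariates. The coefficient on $W$ is the same in every period. CK's Theorem 1 shows that two pre-treatment periods then suffice to identify the ATT, with $W$ serving as an instrument.

Their proof has two halves. The first produces an estimating equation. It assumes a rank condition on the factors, solves the pre-treatment equation for $\lambda$, substitutes the result into the post-treatment equation, and derives moment conditions for the composite error that results. The second half uses another rank condition, instrument relevance, to show that the equation has only one solution.

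In the current paper, the second half does the work of both. After conditioning on covariates and treatment status, every change in untreated outcomes is a linear combination of $X$ and the conditional mean of $\lambda$. The regressors are $X$ and one pre-treatment change, so there are exactly as many regressors as generators. Relevance says that the regressors are linearly independent, and hence they span. This removes the solution for $\lambda$, the composite error, and the assumption on the factors. The only tools are iterated expectations and the fact that $d$ independent vectors in a space with $d$ generators form a basis.

The theorem was elementary to begin with, and what is saved is a construction and a hypothesis. The saving is most visible with several factors, where elimination requires inverting a matrix of unknown factors and the count is unchanged.

Section 2 states and proves the theorem. Section 3 derives the limiting distribution of the plug-in estimator, and Section 4 covers CK's extensions.

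\paragraph{Related Literature}
The model, the instrument, and the identification formulas are CK's. Their elimination step, known as quasi-differencing, comes from Holtz-Eakin, Newey, and Rosen (1988) and Ahn, Lee, and Schmidt (2013). The shortest related arguments that I know of also build the estimating equation from the factors. Callaway and Tsyawo (2023, Section 2.2.1) and Fusejima and Ishihara (2025, Section 3) solve for the loading and substitute, using other instruments. Imbens, Kallus, and Mao (2021, Lemma 2 and Theorem 1) solve a linear system in the pre-treatment factors to obtain a bridge function, and impose further rank conditions to identify it. Brown and Butts (2023) recover the column space of the factors and then impute.

The closest precedent is Fusejima and Ishihara (2025, Section 3.2). They work with means conditional on covariates and treatment status, and they observe that their rank condition on observables forces the factors to have full rank. They still obtain their equation by elimination. Inferring missing entries of a matrix from its rank is an old idea in factor analysis (Anderson and Rubin, 1956). In causal panel models, linear span conditions appear in Agarwal, Shah, and Shen (2020) and Liu (2025, Proposition 3.2), and a basis-free treatment of the factors appears in Lei and Ross (2023). I claim none of these ideas, only the use of a dimension count in place of elimination to prove CK's theorem.

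\section{Identification}

\subsection{Notation and Parameters of Interest}

Periods are $t=1,\ldots,\mathcal T$. The indicator $D$ marks the treated group, whose treatment begins in period $t^*$, and $0<\mathrm P(D=1)<1$. The observed outcome $Y_t$ equals $Y_t(1)$ if $D=1$ and $t\ge t^*$, and equals $Y_t(0)$ otherwise. The time invariant covariates $Z=(X',W')'$ have dimension $K=K_X+K_W$. An intercept in $X$ supplies the time fixed effect. The target is
\[
ATT_t=\E[Y_t(1)-Y_t(0)\mid D=1],\qquad t\ge t^* .
\]

\begin{assumption}[Model]\label{a:model}
Equation \eqref{eq:model} holds in every period, with $K_W\geq1$, scalar $\lambda$, nonrandom $(F_t,\beta_t,\alpha)$, and $\E[U_t\mid\xi,\lambda,Z]=0$.
\end{assumption}

\begin{assumption}[Data and Timing]\label{a:data}
The data are iid copies of $(Y_1,\ldots,Y_{\mathcal T},Z,D)$, and $3\le t^*\le\mathcal T$.
\end{assumption}

\begin{assumption}[Selection]\label{a:sel}
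For every $t$, $\E[Y_t(0)\mid\xi,\lambda,Z,D]=\E[Y_t(0)\mid\xi,\lambda,Z]$.
\end{assumption}

These are CK's Assumptions 1--3, 5, and 6. Subtracting the systematic part of \eqref{eq:model} from both sides of Assumption \ref{a:sel} gives $\E[U_t\mid\xi,\lambda,Z,D]=0$, which is the form CK use.\footnote{CK leave the normalization $\E[U_t\mid\xi,\lambda,Z]=0$ implicit, but it is part of their equation (2). Without a restriction on $U_t$, the model would say nothing.} I need only the consequence
\begin{equation}\label{eq:exo}
\E[U_t\mid Z,D]=0 .
\end{equation}
Throughout, the outcomes, $Z$, $U_t$, and $\lambda$ are integrable, and the moments in the statements exist.\footnote{Integrability of $\lambda$ adds nothing to CK's conditions. They assume $F_{t^*-1}\ne F_{t^*-2}$, which makes $\lambda$ a linear combination of outcomes, covariates, and errors.}

Take $a:=t^*-2$ as the base period, and define
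\[
\Delta_t:=Y_t(0)-Y_a(0),\qquad S:=(X',\Delta_{a+1})' .
\]
The regressor vector $S$ is observed for everyone, and $\Delta_t$ is observed whenever $D=0$. Besides $ATT_t$, CK identify $\gamma_t:=(\beta_t^{*\prime},F_t^*)'$, where
\begin{equation}\label{eq:gamma}
F_t^*:=\frac{F_t-F_a}{F_{a+1}-F_a},\qquad
\beta_t^*:=\beta_t-\beta_a-F_t^*(\beta_{a+1}-\beta_a).
\end{equation}
Their Assumption 4 is that the denominator is nonzero. I do not assume this.

\subsection{Identification through a Dimension Count}

The observable moments from the untreated group are
\[
A:=\E[(1-D)ZS'],\qquad b_t:=\E[(1-D)Z\Delta_t].
\]
Let $b$ and $\gamma$ stack $b_t$ and $\gamma_t$ over the $q:=\mathcal T-t^*+1$ post-treatment periods, and let $M:=I_q\otimes A$. In CK's notation, $M=\E[\mathbf{ZX}]$ and $b=\E[\mathbf Z\Delta Y^{post,t^*-2}]$.

\begin{assumption}[Relevance]\label{a:rel}
$A$ has rank $K_X+1$.
\end{assumption}

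Since $K\ge K_X+1$, this is equivalent to CK's Assumption 7, that $M$ has full rank.

\begin{theorem}[CK, Theorem 1]\label{t:main}
Under Assumptions \ref{a:model}--\ref{a:rel}, $F_{a+1}\ne F_a$, and $\gamma_t$ and $ATT_t$ are identified for $t=t^*,\ldots,\mathcal T$. For every positive definite $Kq\times Kq$ matrix $\mathbf W$,
\[
\gamma=(M'\mathbf WM)^{-1}M'\mathbf Wb,
\qquad
ATT_t=\E[Y_t-Y_a\mid D=1]-\E[S'\mid D=1]\gamma_t .
\]
\end{theorem}

\begin{proof}
Let a bar denote expectation given $(Z,D)$, and identify random variables that are equal almost surely. By \eqref{eq:model} and \eqref{eq:exo}, for every $t$,
\begin{equation}\label{eq:span}
\bar\Delta_t=X'(\beta_t-\beta_a)+\bar\lambda\,(F_t-F_a).
\end{equation}
So the space spanned by the $K_X+1$ entries of $(X',\bar\lambda)$ contains every $\bar\Delta_t$, and it contains the $K_X+1$ entries of $\bar S=(X',\bar\Delta_{a+1})'$. The latter are linearly independent, because $\bar S'v=0$ implies $Av=\E[(1-D)Z\bar S'v]=0$ and hence $v=0$. Both lists are therefore bases, and for some vector $c_t$,
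\begin{equation}\label{eq:key}
\bar\Delta_t=\bar S'c_t .
\end{equation}

Multiplying \eqref{eq:key} by $(1-D)Z$ and taking expectations gives $b_t=Ac_t$. Stacked, this is $b=Mc$ with $M$ of full column rank, so $c=(M'\mathbf WM)^{-1}M'\mathbf Wb$. Averaging \eqref{eq:key} over the treated group gives
\[
ATT_t=\E[Y_t-Y_a-\Delta_t\mid D=1]=\E[Y_t-Y_a\mid D=1]-\E[S'\mid D=1]c_t .
\]

Finally, $c_t=\gamma_t$. Indeed, $F_{a+1}\ne F_a$, since otherwise \eqref{eq:span} would put $\bar\Delta_{a+1}$ in the span of $X$. Writing $c_t=(u',f)'$ and comparing the coefficients of $\bar\lambda$ and $X$ in \eqref{eq:key} gives $F_t-F_a=f(F_{a+1}-F_a)$ and $\beta_t-\beta_a=u+f(\beta_{a+1}-\beta_a)$, which is \eqref{eq:gamma}.
\end{proof}

\begin{remark}
The last paragraph of the proof only matches $c_t$ to CK's parameters. By then the ATT has been identified, using nothing about \eqref{eq:span} except the number of generators on its right side. The count also explains the restriction on $W$. If every covariate had a time varying coefficient, there would be $K+1$ generators, while a matrix with $K$ rows can certify the independence of at most $K$ regressors.
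\end{remark}

\begin{example}
Suppose that $\mathcal T=3$, $X=1$, and $W$ is binary. To any group defined by $(W,D)$, attach the point $(x,y)$ whose coordinates are the group means of $\Delta_2$ and $\Delta_3$. By \eqref{eq:span}, all such points lie on one line. The two untreated groups supply observed points $(x_0,y_0)$ and $(x_1,y_1)$, and relevance says that $x_0\ne x_1$. For the treated group, $x=\E[Y_2-Y_1\mid D=1]$ is observed, and $y$ can be read off the line:
\[
ATT_3=\E[Y_3-Y_1\mid D=1]-y_0-\frac{y_1-y_0}{x_1-x_0}\,(x-x_0).
\]
This is the formula in CK's Example 1.
\end{example}

\section{Estimation and Inference}

CK estimate $\gamma$ and $ATT:=(ATT_{t^*},\ldots,ATT_{\mathcal T})'$ by substituting sample moments and a weighting matrix $\hat{\mathbf W}$ into Theorem \ref{t:main}. The limiting distribution follows by the standard argument for linear GMM. Let $e$ stack $e_t:=Y_t-Y_a-S'\gamma_t$ over $t\ge t^*$, and set
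\[
p:=\mathrm P(D=1),\quad \mu:=\E[S\mid D=1],\quad L:=(M'\mathbf WM)^{-1}M'\mathbf W,\quad h:=e\otimes(1-D)Z .
\]

\begin{theorem}\label{t:clt}
Suppose that Assumptions \ref{a:model}--\ref{a:rel} hold, the observed outcomes and $Z$ have finite fourth moments, and $\hat{\mathbf W}\to_p\mathbf W$ with $\mathbf W$ positive definite. Then, in a sample of size $n$,
\[
\sqrt n\,(\widehat{ATT}-ATT)=\frac1{\sqrt n}\sum_{i=1}^n\Psi_i+o_p(1)\to_d N(0,\E[\Psi\Psi']),
\]
where $\Psi:=p^{-1}D(e-ATT)-(I_q\otimes\mu')Lh$.
\end{theorem}

\begin{proof}
Let $\E_n$ denote a sample mean and let hats denote sample analogues. With probability approaching one, $\hat p>0$ and $\hat L$ exists. Then $\hat b=\hat M\gamma+\E_n[h]$ and $\hat L\hat M=I$ give $\hat\gamma-\gamma=\hat L\,\E_n[h]$, so
\[
\widehat{ATT}-ATT=\hat p^{-1}\E_n[D(e-ATT)]-(I_q\otimes\hat\mu')\hat L\,\E_n[h].
\]
Both $D(e-ATT)$ and $h$ have finite variance, and both have mean zero by Theorem \ref{t:main}. Since $(\hat p,\hat\mu,\hat L)\to_p(p,\mu,L)$, the central limit theorem and Slutsky's lemma give the result.
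\end{proof}

\begin{remark}
This corresponds to CK's Theorem 2. The influence function in the arXiv version that I consulted appears to contain misprints. It agrees with $\Psi$ after replacing $p^2$ by $p$ in their $\psi^A_t$, replacing $(\beta_t^*,F_t^*)$ by $(-\beta_t^*,-F_t^*)$ in $\psi^B_t$, and reversing the sign of $\psi^C_t$. I have not checked the journal version or their software.
\end{remark}

\section{Extensions}

\subsection{Multiple Interactive Fixed Effects}

Replace $\lambda F_t$ in \eqref{eq:model} by $\lambda'F_t$, where both vectors have $R$ entries. Take $a:=t^*-R-1\geq1$ and $S:=(X',\Delta_{a+R},\ldots,\Delta_{a+1})'$. Let $\Phi$ and $B$ have columns $F_s-F_a$ and $\beta_s-\beta_a$, respectively, for $s=a+R,\ldots,a+1$.

\begin{proposition}\label{p:multi}
In this model, under Assumptions \ref{a:model}--\ref{a:sel}, suppose that $A$ has rank $K_X+R$. Then $\Phi$ is invertible, and both formulas of Theorem \ref{t:main} hold with $\gamma_t=(\beta_t^{*\prime},F_t^{*\prime})'$, where $F_t^*=\Phi^{-1}(F_t-F_a)$ and $\beta_t^*=\beta_t-\beta_a-BF_t^*$.
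\end{proposition}

\begin{proof}
The first two paragraphs of the proof of Theorem \ref{t:main} apply with $K_X+R$ in place of $K_X+1$. The two bases are related by
\[
\bar S'=(X',\bar\lambda')\begin{pmatrix}I&B\\0&\Phi\end{pmatrix},
\]
so $\Phi$ is invertible. With $c_t=(u',f')'$, comparing coefficients in \eqref{eq:key} gives $F_t-F_a=\Phi f$ and $\beta_t-\beta_a=u+Bf$.
\end{proof}

This is CK's Proposition 1 without its assumption on the rank of the factors.

\subsection{Other Data Structures}

CK's remaining identification results need only changes of notation.

\paragraph{Repeated cross sections} Every expectation in Theorem \ref{t:main} is a linear combination of moments of $(Y_s,Z,D)$, each involving a single period $s$. The formulas therefore identify $\gamma$ and $ATT_t$ from cross sections drawn from one population (CK, Proposition 2).

\paragraph{Pre-treatment periods} For $3\le t<t^*$, take $a=t-2$. Let all covariates have time varying coefficients, so that $X=Z$, and replace $(1-D)Z$ by $(D,Z')'$. All the outcomes involved are untreated. If the resulting square matrix $A$ is invertible, the same proof gives $\gamma_t=A^{-1}b_t$ (CK, Proposition 3).

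\paragraph{Staggered adoption} Let $G$ be the first treated period, with $G=0$ for those never treated, and suppose that \eqref{eq:exo} holds given $(Z,G)$. Allow $\tau$ periods of anticipation, so that $Y_s=Y_s(0)$ if $G=0$ or $s<G-\tau$. For $t\ge g\ge\tau+3$, take $a=g-\tau-2$, let bars condition on $(Z,G)$, and replace $1-D$ by the indicator that $G=0$ or $G>t+\tau$. If $A$ has rank $K_X+1$, the same proof gives \eqref{eq:key} and identifies $\gamma_t$ from $b_t=A\gamma_t$. Averaging \eqref{eq:key} over $G=g$ shows that the average effect for that group in period $t$ is $\E[Y_t-Y_a-S'\gamma_t\mid G=g]$ (CK, Proposition 4).

\section{Conclusion}

In CK's model, the regressors are as numerous as the functions that generate mean changes in untreated outcomes. Instrument relevance therefore delivers the estimating equation as well as the uniqueness of its solution. The untreated group determines the coefficients of that equation, and its average over the treated group gives the ATT.

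\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Agarwal, A., D. Shah, and D. Shen (2020). Synthetic interventions. arXiv:2006.07691.
\item Ahn, S. C., Y. H. Lee, and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174, 1--14.
\item Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 5, 111--150.
\item Brown, N. and K. Butts (2023). Dynamic treatment effect estimation with interactive fixed effects and short panels. University of Colorado Boulder Working Paper 23-05.
\item Callaway, B. and S. Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. \emph{Journal of Econometrics} 233, 184--208. Numbering follows arXiv:2006.15780.
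\item Callaway, B. and E. S. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.
\item Fusejima, K. and T. Ishihara (2025). Identification and estimation of treatment effects in a linear factor model with fixed number of time periods. arXiv:2503.21763.
\item Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988). Estimating vector autoregressions with panel data. \emph{Econometrica} 56, 1371--1395.
\item Imbens, G., N. Kallus, and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: From two-way fixed effects to factor models. arXiv:2108.03849.
\item Lei, L. and B. Ross (2023). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520.
\item Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.
\end{list}

\end{document}
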